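# The Round Complexity of Vehicular Federated Learning for Every Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular crowdsensing, a client's dataset consists of the street blocks along an uncertain route, and the server chooses which vehicles collect data and where they stop. Sense4FL makes this choice by minimizing a sum of earth mover's distances (EMD). We determine what the choice can actually achieve. For smooth convex losses and *every* fleet, with arbitrary overlaps, route randomness, upload failures and selection constraints, we give a formula for the minimum number of rounds over all adaptive selection policies and all first-order training algorithms. It is exact up to a factor $\chi^{o(1)}\sqrt{\log 2V}$, where $\chi$ is the iteration count of centralized accelerated descent and $V$ is the number of possible routes. The formula has a client term and a global term, both governed by a spectral divergence. When one round can cover the region, the gap is polylogarithmic, and semidefinite programming finds a near-optimal policy for the Sense4FL mobility model.

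## I. Introduction

Ma *et al.* [1] observed that the datasets in vehicular federated learning (FL) are design variables. Vehicles sense overlapping stretches of one city, and the server influences those stretches. Their goal is to minimize the loss after $K$ rounds. They replace this goal by a one-round upper bound for federated averaging, a weighted sum of client and global EMD, and approximately minimize that bound.

The original question remains: *given a fleet, how fast can it train a model, and which property of its routes decides this?*

EMD does not answer it. Take an $n\times n$ city and one vehicle per round. We show that vehicles driving along rows need about $n+\chi\sqrt n$ rounds. If columns are also available, about $n+\chi$ rounds suffice. Every route in the two fleets has the same EMD.

Our contributions are the following.

- We characterize the round complexity of every fleet (Theorem 1). The lower bound allows randomization, adaptive selection, unrestricted messages and any dimension-independent amount of local computation.
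- We give a training algorithm that attains the characterization, with no similarity assumption on the losses.
- For fleets that cover the region quickly, we reduce the gap to logarithmic factors (Theorem 2). We then compute near-optimal vehicle selection and data collection in polynomial time (Theorem 3).

Section II discusses earlier work and Section III defines the model. Section IV states the characterization. Sections V and VI treat selection and training, and Section VII gives examples. The Appendix proves the lower bounds.

## II. Related Work

EMD was proposed as a measure of heterogeneity in [2], and [1] uses it to select trajectories. These analyses give upper bounds only. Matching bounds are known for particular allocations of data, listed in Table I.

**Table I.** Round complexity in our notation, ignoring logarithms.

| Ref. | Allocation | Rounds |
|---|---|---|
| [3] | Disjoint datasets, full participation | $\chi$ |
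| [4] | $\tau$ random components per machine | $1+\chi/\sqrt\tau$ (stated for strongly convex losses) |
| [5] | One of $B$ components per round | $B+\chi\sqrt B$ |
| Here | Any fleet | Formula (2), up to $\chi^{o(1)}$ |

Under second-order dissimilarity $\delta$, accelerated versions of DANE [6] use $O(\sqrt{\delta D^2/\epsilon})$ rounds [7]. See [8] for capped participation. Unbiased client weights of spectral divergence $\theta$ guarantee $\delta\le\beta\sqrt\theta$, so this approach gives $\chi\theta^{1/4}$ rounds. We obtain $\chi\theta^{1/2}$. Upper bounds under arbitrary sampling appear in [9], [10], and approximate gradient coding [11] uses spectra of assignment matrices to estimate a single gradient. We know of no earlier matching lower bound for a general overlap pattern, even with deterministic routes and full participation.

Our algorithm combines the DANE subproblem [6], increasing regularization as in proxBoost [12], accelerated proximal steps [13], and nested variance reduction [14]. The lower bound uses established random-rotation, smoothing and wall techniques [5], [15], [16]. Its new ingredient converts a semidefinite dual solution into hard convex losses, in a spirit similar to span programs [17].

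## III. The Framework

### A. System Model

The blocks $b=1,\dots,B$ have weights $l_b>0$ summing to one. The regional loss is $F=\sum_b l_bF_b$.

**Assumption 1.** Each $F_b:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, and $F$ has a minimizer of norm at most $D$.

A *route* is a set of blocks. A *fleet* is a finite set of *decisions*, each specifying a distribution over finitely many *cohorts*. A cohort lists the routes of the vehicles whose uploads arrive in time. Given the decision, it is independent of the past and of the losses. We write $V$ for the number of distinct possible routes, and assume that every block lies on one of them.

In [1], a decision selects $S$ vehicles and a stopping point on each of their possible trajectories. Blocks may also be read as object classes.

### B. The Federated Learning Procedure

In each round the server takes a decision and broadcasts any message. A vehicle with route $R$ makes up to $Q$ adaptive queries for $(F_b(w),\nabla F_b(w))$, with $b\in R$, and uploads any message. Work that is not uploaded is lost. All parties may randomize, and $Q$ is any finite number independent of $d$.

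Let $K^\star$ be the least number of rounds in which some algorithm finds $\hat w$ with $F(\hat w)-\min F\le\epsilon$ with probability at least $2/3$, for all $d$ and all admissible losses. Put
$$\chi=\sqrt{\beta D^2/\epsilon}\ge16 .$$
The letters $c,C$ denote positive absolute constants.

### C. Spectral Divergence

Let $L=\operatorname{diag}(l)$. For a random weight vector $\alpha\in\mathbb R^B$, define
$$\Sigma(\alpha)=L^{-1/2}\,\mathbb E[(\alpha-l)(\alpha-l)^{\top}]\,L^{-1/2},\qquad \theta(\alpha)=\lambda_{\max}(\Sigma(\alpha)).$$
For any fixed vectors $v_b$,
$$\mathbb E\Big\|\sum_b(\alpha_b-l_b)v_b\Big\|^2\le\theta(\alpha)\sum_b l_b\|v_b\|^2. \tag{1}$$

A *survey* is a randomized adaptive rule that observes only cohorts, takes decisions for at least one round, and then outputs $\alpha$. There are two kinds.

- In a *client survey*, $\alpha$ is nonnegative and supported on one delivered route, or is zero.
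- In a *global survey*, $\alpha$ is any real vector supported on the union of the delivered routes.

Let $W(\vartheta)$ and $H(\vartheta)$ be the infimal expected durations of client and global surveys, respectively, with $\theta(\alpha)\le\vartheta$. An empty infimum is $\infty$.

Both functions are nonincreasing, and $1\le H\le W$. Taking $\alpha=0$ gives $W(1)=1$. The value $H(0)$ is the optimal expected time to cover all blocks. Neither function involves the losses.

## IV. Convergence Analysis

Write $\kappa(\vartheta)=1+\chi\sqrt\vartheta$ and define
$$\mathcal K=\inf_{0\le\vartheta\le1}\ \max\Big\{\underbrace{W(\vartheta)\kappa(\vartheta)}_{\text{client term}},\ \underbrace{\sup_{0\le\vartheta'\le\vartheta}H(\vartheta')\kappa(\vartheta')}_{\text{global term}}\Big\}. \tag{2}$$

**Theorem 1.** *For every fleet,*
$$\frac{c\,\mathcal K}{\sqrt{\log 2V}\,\log^2\chi}\ \le\ K^\star\ \le\ \mathcal K\,e^{C\sqrt{\log\chi\,\log\log\chi}} .$$

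**Theorem 2.** *Let $\mathcal T=\inf_{0\le\vartheta\le1}W(\vartheta)\kappa(\vartheta)$. For every fleet,*
$$\frac{c\,\mathcal T}{\sqrt{\log 2V}\,\log^2\chi}\ \le\ K^\star\ \le\ C\,H(0)\,\mathcal T\log^3\chi .$$
*Let $\theta^\star$ be the infimum of $\theta(\alpha)$ over random nonnegative $\alpha$ whose support always lies in a single route. Then $K^\star\ge c\chi\sqrt{\theta^\star/\log 2V}$. If each route is delivered with certainty by some decision, then $\mathcal T=1+\chi\sqrt{\theta^\star}$.*

The last statement is immediate from the definitions. Section VI proves the upper bounds, and the Appendix proves the lower bounds.

**Observation 1.** The client term is the cost of letting single vehicles stand in for the region. The global term is the cost of correcting their errors with pooled data. The server may choose the accuracy $\vartheta$ of the stand-ins, but must then pay for every finer accuracy.

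**Observation 2.** The trace of $\Sigma(\alpha)$ is an average of per-vehicle Pearson divergences, analogous to the client EMD in [1]. The complexity depends on the top eigenvalue instead. Vehicles can therefore be very unrepresentative individually, provided that they err in many different directions.

## V. Problem Formulation

Suppose a decision covering the region with constant probability is known. By Theorem 2, it then suffices to minimize $W(\vartheta)\kappa(\vartheta)$. We do this for the mobility model of [1], with independent vehicles and at most $S$ selected per round.

An *option* $o=(v,m,k)$ means that vehicle $v$ follows trajectory $m$ and stops collecting after $k$ blocks. Let $R_o$ be that prefix. Let $q_o>0$ be the probability that $v$ takes trajectory $m$ and uploads in time under this stopping point. Add a null option with empty route.

For $\tau\ge1$, let $\Theta(\tau)$ be the value of the semidefinite program
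$$\begin{aligned}
\min_{\vartheta,\pi,y,a}\quad&\vartheta\\
\text{s.t.}\quad&\begin{pmatrix}\vartheta L&N\\N^\top&\operatorname{diag}\pi\end{pmatrix}\succeq0,\quad\text{where $N$ has columns } y^o-\pi_ol,\\
&\textstyle\sum_o\pi_o=1,\quad y^o\ge0,\quad \operatorname{supp}y^o\subseteq R_o,\\
&\textstyle\sum_k\pi_{v,m,k}/q_{v,m,k}\le\tau a_v\quad\text{for all }v,m,\\
&\textstyle 0\le a_v\le1,\quad\sum_va_v\le S .
\end{aligned}\tag{3}$$
By the Schur complement, the first constraint says that outputting $y^o/\pi_o$ with probability $\pi_o$ has divergence at most $\vartheta$.

**Theorem 3.** *Solving (3) for $O(\log\chi)$ values of $\tau$ yields, in polynomial time, a client survey whose expected duration times $\kappa(\theta(\alpha))$ is $O(\mathcal T)$.*

*Proof.* Take a client survey of expected duration at most $\tau$. Let $\pi$ be the law of its chosen option, and let $y^o/\pi_o$ be the conditional mean of $\alpha$. Let $\tau a_v$ be the expected number of times it selects $v$. An option must be delivered before it is chosen, so the linear constraints hold. Jensen's inequality gives $\Theta(\tau)\le\theta(\alpha)$.

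Conversely, take a feasible point and repeat the following round.

1. Pick each vehicle independently with probability $a_v/4$. Skip the round if more than $S$ are picked.
2. For each picked $v$ and each $m$, prescribe $o=(v,m,k)$ with probability $\pi_o/(\tau a_vq_o)$. With the remaining probability, ignore an upload from that trajectory.
3. Mark the prescribed options that are delivered. Independently mark the null option with probability $\pi_{\rm null}/(4\tau)$.
4. If exactly one option $o$ is marked, stop and output $y^o/\pi_o$.

Without skipping, $o$ would be marked with probability $\pi_o/(4\tau)$. Given this event, a skip and a second mark each have probability at most $1/4$, by Markov's inequality. So a round accepts $o$ with probability between $\pi_o/(8\tau)$ and $\pi_o/(4\tau)$. The expected duration is at most $8\tau$. The output law is at most $2\pi$, so the divergence is at most $2\vartheta$.

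Since $\mathcal T\le1+\chi$, it suffices to try the powers of two $\tau=O(\chi)$ and solve (3) to additive accuracy $\chi^{-2}$. ∎

## VI. Algorithm Design

A pair $(x,g)$ specifies the *$\lambda$-problem*
$$\Phi(w)=F(w)+\langle g-\nabla F(x),w\rangle+\tfrac\lambda2\|w-x\|^2 .$$
Up to a constant, this is the unique function of the form $F+\text{affine}+\frac\lambda2\|\cdot\|^2$ with gradient $g$ at $x$. Let $p$ be its minimizer and $\Delta=\Phi-\Phi(p)$.

A *$\lambda$-solver* maps every $(x,g)$ to a point $x^+$ with $\mathbb E\Delta(x^+)\le\Delta(x)/16$. Its *cost* is its expected number of rounds. All surveys below have expected duration within a factor two of the infimum.

Smoothness and convexity give $\sum_bl_b\|\nabla F_b(w)-\nabla F_b(p)\|^2\le2\beta\Delta(w)$. Define $\xi(w)=\sum_b(\alpha_b-l_b)(\nabla F_b(w)-\nabla F_b(x))$. By (1),
$$\mathbb E\|\xi(w)\|^2\le4\beta\,\theta(\alpha)\,(\Delta(w)+\Delta(x)). \tag{4}$$

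### A. Step 1: Local Training

**Lemma 1.** *If $\lambda\ge1024\beta\vartheta$, there is a $\lambda$-solver of cost $O(W(\vartheta)\log\log(4+\beta/\lambda))$.*

*Proof.* Take a client survey of divergence at most $\vartheta$. Replace $\alpha$ by its conditional mean $\alpha^R$ given the chosen route $R$. This does not increase the divergence.

Put $w_0=x$, $\mu_j=\lambda2^{2^j+j-1}$ and $\Phi_j=\Phi+\frac{\mu_j-\lambda}2\|\cdot-w_j\|^2$. In step $j$, run the survey. A vehicle with route $R$ uploads the minimizer of
$$\Phi_j(w)+\sum_b(\alpha^R_b-l_b)\big(F_b(w)-\langle\nabla F_b(x),w\rangle\big). \tag{5}$$
All losses outside $R$ cancel in (5), and the server can minimize it alone when $\alpha=0$. Let $w_{j+1}$ be the minimizer chosen by the survey.

Let $p_j$ minimize $\Phi_j$, and set $e_j=\Phi_j(p_j)-\Phi(p)\ge\Delta(p_j)$. Note that $e_0=0$. Since $\alpha\ge0$, the function (5) is $\mu_j$-strongly convex. Its gradient at $p_j$ is $\xi(p_j)$, so $\|w_{j+1}-p_j\|\le\|\xi(p_j)\|/\mu_j$.

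Evaluating $\Phi_{j+1}$ at $p_j$ gives $e_{j+1}\le e_j+\frac{\mu_{j+1}}2\|w_{j+1}-p_j\|^2$. By (4),
$$\mathbb E[e_{j+1}+\Delta(x)]\le\big(1+2\beta\vartheta\mu_{j+1}/\mu_j^2\big)\,\mathbb E[e_j+\Delta(x)].$$
As $\sum_j\mu_{j+1}/\mu_j^2=8/\lambda$, we get $\mathbb Ee_j\le(e^{1/64}-1)\Delta(x)\le\Delta(x)/32$.

Output the first $w_j$ with $\mu_j\ge\beta+2\lambda$. Smoothness gives
$$\Delta(w_j)\le2\Delta(p_j)+(\beta+\lambda)\|w_j-p_j\|^2\le2e_j .\qquad∎$$

### B. Step 2: Global Correction

**Lemma 2.** *Given a $\lambda$-solver of cost $Z$ and $\eta\in(0,1]$, one can achieve $\mathbb E\Delta(x^+)\le\eta\Delta(x)$ at cost $O(\log(2/\eta))\,\big(Z+H(\eta\lambda/(32\beta))\big)$.*

*Proof.* Start from $x_0=x$. Given $x_k$, run a global survey of divergence at most $\eta\lambda/(32\beta)$ and form
$$g_k=g+\lambda(x_k-x)+\sum_b\alpha_b(\nabla F_b(x_k)-\nabla F_b(x))=\nabla\Phi(x_k)+\xi ,$$
where $\xi=\xi(x_k)$. Let $x_{k+1}$ be the solver's output on $(x_k,g_k)$.

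This pair specifies $\Phi+\langle\xi,\cdot\rangle$. By strong convexity, its gap $\tilde\Delta$ satisfies $\tilde\Delta\le2\Delta+\|\xi\|^2/\lambda$ and $\Delta\le2\tilde\Delta+\|\xi\|^2/\lambda$. With (4),
$$\mathbb E\Delta(x_{k+1})\le\tfrac14\mathbb E\Delta(x_k)+\tfrac2\lambda\mathbb E\|\xi\|^2\le\tfrac12\mathbb E\Delta(x_k)+\tfrac\eta4\Delta(x).$$
So $\lceil\log_2(2/\eta)\rceil$ steps suffice. ∎

### C. Step 3: Acceleration

**Lemma 3.** *For an integer $r\ge2$, an $r^2\lambda$-solver of cost $Z$ yields a $\lambda$-solver of cost $Cr\log r\,\big(Z+H(c\lambda/(r^2\beta))\big)$.*

*Proof.* Put $\mu=(r^2-1)\lambda$, $n=16r$ and $\eta=1/(20n^4)$. Set $A_0=0$ and define $a_i>0$ by $\mu a_i^2=A_i+a_i=A_{i+1}$. Then $i^2/(4\mu)\le A_i\le i^2/\mu$.

Starting from $x_0=z_0=x$, let
$$y_i=\frac{A_ix_i+a_iz_i}{A_{i+1}},\qquad\Phi_i=\Phi+\tfrac\mu2\|\cdot-y_i\|^2 .$$
The $r^2\lambda$-problem $\Phi_i$ is specified by $(x,g+\mu(x-y_i))$. Apply Lemma 2 to it to get $x_{i+1}$, and set $z_{i+1}=z_i+\mu a_i(x_{i+1}-y_i)$.

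Let $p_i$ minimize $\Phi_i$, and put
$$\varepsilon_i=\Phi_i(x_{i+1})-\Phi_i(p_i),\qquad\Psi_i=A_i\Delta(x_i)+\tfrac12\|z_i-p\|^2 .$$
We have $\nabla\Phi(p_i)=\mu(y_i-p_i)$. Add the tangent inequalities from $p_i$ to $x_i$ and to $p$, with weights $A_i$ and $a_i$. This gives
$$A_{i+1}(\Phi_i(p_i)-\Phi(p))+\tfrac12\|z_i+\mu a_i(p_i-y_i)-p\|^2\le\Psi_i .$$
Since $\frac\mu2\|x_{i+1}-p_i\|^2\le\varepsilon_i$, the triangle inequality yields
$$\sqrt{\mathbb E\Psi_{i+1}}\le\sqrt{\mathbb E\Psi_i}+\sqrt{2A_{i+1}\mathbb E\varepsilon_i}.$$

Let $M=\Delta(x)/\lambda\ge\Psi_0$, and suppose $\mathbb E\Psi_j\le4M$ for all $j\le i$. Since $A_{j+1}x_{j+1}=A_jx_j+a_jz_{j+1}$, the point $y_i$ is a fixed convex combination of $z_0,\dots,z_i$. Hence $\mathbb E\|x-y_i\|^2\le18M$, and
$$\mathbb E\varepsilon_i\le\eta(\lambda+9\mu)M\le10\eta\mu M .$$
Each increment above is thus at most $\sqrt M/n$, which continues the induction up to $n$. Finally, $\mathbb E\Delta(x_n)\le4M/A_n\le\Delta(x)/16$. ∎

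### D. Proof of the Upper Bounds

Choose $\vartheta$ for which the maximum in (2) is at most $2\mathcal K$. Let $\lambda_k=r^{2k}\beta/(4\chi^2)$, and let $m$ be least with $r^m\ge64\kappa(\vartheta)$. Lemma 1 gives a $\lambda_m$-solver of cost $Z_m=O(W(\vartheta)\log\log\chi)$. Lemma 3 then gives $\lambda_k$-solvers with
$$Z_k\le Cr\log r\,(Z_{k+1}+H(\vartheta_k)),\qquad\vartheta_k=c\,r^{2k-2}/\chi^2 .$$

For $k<m$ we have $H(\vartheta_k)=O(\mathcal Kr^{1-k})$. This follows from the global term if $\vartheta_k\le\vartheta$, and from $H(\vartheta_k)\le W(\vartheta)$ otherwise. Therefore
$$Z_0\le(C\log r)^m\,O(mr^2\log\log\chi)\,\mathcal K .$$

Obtain $\nabla F(0)$ by covering the region once. Apply Lemma 2 to $F+\frac{\lambda_0}2\|\cdot\|^2$, starting at $0$, with $\eta=1/(4\chi^2)$. The expected error in $F$ is at most $(\eta\beta+\lambda_0)D^2/2=\epsilon/4$. The cost is $O(\log\chi)(Z_0+H(0))$, and $H(0)\le\mathcal K$. After truncation at 100 times this cost, Markov's inequality gives success probability at least $0.74$.

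Taking $\log r\asymp\sqrt{\log\chi\log\log\chi}$ proves the upper bound of Theorem 1. For Theorem 2, choose $\vartheta$ nearly attaining $\mathcal T$, take $r=\lceil64\kappa(\vartheta)\rceil$ so that $m=1$, and use $H\le H(0)$.

It remains to make $Q$ finite. We may replace global weights by their conditional means given the delivered union, so all weights take finitely many values. The run is then a fixed number of Lipschitz maps applied to points bounded independently of $d$ and the losses. Solving (5) by sufficiently many gradient steps therefore changes the final loss by a uniformly small amount. ∎

## VII. Examples

Let the blocks be the points of $\mathbb F_n^2$, with $n$ prime and uniform weights. The routes are the lines in $j$ directions, where $1\le j\le n+1$. The server may choose any $S$ of them in each round.

**Table II.** Three fleets on the same city.

| Routes | $S$ | Order of $\mathcal K$ |
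|---|---|---|
| Rows | $1$ | $n+\chi\sqrt n$ |
| Rows and columns | $1$ | $n+\chi$ |
| Lines in $j$ directions | $n$ | $1+\chi/\sqrt j$ |

We first show that $\theta^\star=(1+\sqrt j)^{-2}$. For each direction, consider the mean-zero functions that are constant on its lines. These $j$ subspaces are mutually orthogonal. Spreading mass $m$ evenly on a uniformly random line gives $\theta=\max\{(1-m)^2,m^2/j\}$, and the best $m$ attains the claimed value.

Conversely, let $m$ be the total mass of any admissible $\alpha$. The constant function gives $\mathbb E(1-m)^2\le\theta$. The trace over the $j$ subspaces gives $\mathbb Em^2\le j\theta$. Hence $1\le(1+\sqrt j)\sqrt\theta$.

*Rows.* Averaging $k$ independent random rows has divergence $1/k$, so $H(\vartheta)\le\min\{n,\lceil1/\vartheta\rceil\}$. The trace over functions constant on rows gives $H(1/(2n))\ge n/2$. Since $\theta^\star=1/4$, the first entry follows, in agreement with [5].

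*Rows and columns.* Let $\rho$ and $\gamma$ be the empirical distributions of $k$ random row indices and $k$ random column indices. Let $u$ be uniform on $\mathbb F_n$. The signed weights
$$\alpha=\rho\otimes u+u\otimes\gamma-\rho\otimes\gamma=l-(\rho-u)\otimes(\gamma-u)$$
have divergence $1/k^2$. Thus $H(\vartheta)=O(\vartheta^{-1/2})$. Together with $H(0)=n$ and $\theta^\star\asymp1$, this gives the second entry.

*Lines.* A parallel class covers the city, so $H\equiv1$ and $\mathcal K=1+\chi\sqrt{\theta^\star}$.

If each block is its own object class, the EMD objective of [1] is identical for the first two fleets. For the third, its optimum does not depend on $j$ and is attained by any parallel class. Reusing one such class needs $\Omega(\chi/\sqrt{\log n})$ rounds, whereas changing direction at random needs about $1+\chi/\sqrt j$.

## VIII. Conclusion

Two loss-independent waiting times, $W$ and $H$, determine the round complexity of every fleet up to the factors in Theorem 1. The result concerns convex block losses, exact block gradients and unrestricted dimension. It does not cover sampling noise or nonconvex detectors. We leave open whether the factor $\sqrt{\log 2V}$ can be removed, and whether near-optimal global surveys can be computed efficiently when coverage is slow.

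## Appendix

The hard instance is a chain of components called links. A vehicle blocked by a link learns nothing about the later links.

### A. Links from Duality

A *link of cost $\ell$ blocking a family $\mathcal J$* of block sets consists of a finite-dimensional Euclidean space, vectors $s,u_1,\dots,u_B$ in it, and orthogonal projections $P_R$ for $R\in\mathcal J$, such that:

- **(L1)** $\sum_bl_bu_b=0$, $\langle u_b,s\rangle=0$ for all $b$, $\|s\|^2\le\ell$, and $\sum_bl_b\|u_b\|^2\le\ell$.
- **(L2)** $\langle P_{R_k}\cdots P_{R_1}u_b,s\rangle\le-1$ whenever $k\ge1$ and $b\in R_1\cap\dots\cap R_k$.

Put $h=\sqrt{2\ln2V}\ge1$.

**Lemma 4.** *Let $\vartheta,\tau>0$.*

*(a) If $\tau<W(\vartheta)$, there is a "client link" of cost $4h/\sqrt\vartheta$ such that, under every decision, the cohort contains an unblocked route with probability at most $1/\tau$.*

*(b) If $\tau<H(\vartheta)$, there is a "global link" of cost $4/\sqrt\vartheta$ such that every survey ending with an unblocked union has expected duration at least $\tau$. Its family $\mathcal J$ is closed under subsets, and the range of $P_R$ increases with $R$.*

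*Proof.* If $\tau<1$, take $\mathcal J$ empty. Otherwise, consider the surveys of the relevant kind with expected duration at most $\tau$. Their matrices $\Sigma(\alpha)$ form a convex set disjoint from $\{\Sigma\prec\vartheta I\}$. Separation gives $X\succeq0$ of trace one with $\langle X,\Sigma(\alpha)\rangle\ge\vartheta$ for all of them.

Write $X_{bb'}=\sqrt{l_bl_{b'}}\langle v_b,v_{b'}\rangle$ with $v_b\in\mathbb R^B$, and let $\bar v=\sum_bl_bv_b$. Every such survey satisfies
$$\mathbb E\Big\|\sum_b\alpha_bv_b-\bar v\Big\|^2\ge\vartheta. \tag{6}$$

Let $\delta_R$ be the distance from $\bar v$ to the cone generated by $\{v_b:b\in R\}$ in case (a), or to its span in case (b). Let $\mathcal J$ consist of the routes in case (a), or of all block sets in case (b), with $\delta_R\ge\sqrt\vartheta$.

A survey that ends with an unblocked set can make the norm in (6) smaller than $\sqrt\vartheta$ surely. Its expected duration must therefore exceed $\tau$. This proves the timing claim in (b). Repeating one decision proves the claim in (a).

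Put $a_b=\bar v-v_b$, so that $\sum_bl_ba_b=0$ and $\sum_bl_b\|a_b\|^2\le1$. For $R\in\mathcal J$, let $n_R$ be the unit vector from the nearest point of the cone or span toward $\bar v$. Then
$$\langle n_R,a_b\rangle\ge\delta_R\ge\sqrt\vartheta\qquad(b\in R), \tag{7}$$
and the first inequality is an equality in case (b).

*(a)* Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^B$, and let $z$ be independent and uniform on $[-h,h]$. Define the random family
$$Z=\{R\in\mathcal J:\langle n_R,\Gamma\rangle>z\}.$$
Use the space of functions of $Z$ with the $L^2$ inner product. Take $s=1$ and $u_b=\mathbb E[\langle a_b,\Gamma\rangle\mid Z]$, and let $P_R$ multiply by $\mathbf 1[R\notin Z]$. Then (L1) holds with $\ell=1$.

For routes $R_1,\dots,R_k\in\mathcal J$ containing $b$, let $m(\Gamma)=\max_i\langle n_{R_i},\Gamma\rangle$. Average over $z$ and apply Gaussian integration by parts:
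$$\langle P_{R_k}\cdots P_{R_1}u_b,s\rangle=\mathbb E\big[\langle a_b,\Gamma\rangle\mathbf 1[m\le z]\big]=-\frac1{2h}\mathbb E\big[\mathbf 1[|m|<h]\,\langle a_b,\nabla m\rangle\big].$$
Almost everywhere, $\nabla m$ is one of the $n_{R_i}$. Also $\Pr(|m|\ge h)\le Ve^{-h^2/2}=1/2$. By (7), the right side is at most $-\sqrt\vartheta/(4h)$. Multiply $s$ and all $u_b$ by $(4h/\sqrt\vartheta)^{1/2}$.

*(b)* Adjoin to $\mathbb R^B$ an orthogonal unit vector $s$, and take $u_b=a_b$. Let $P_R$ project onto the span of $\{a_b-\sqrt\vartheta s:b\in R\}$. By (7), the vector $s+(\sqrt\vartheta/\delta_R)n_R$ is orthogonal to this span. Its norm is at most $\sqrt2$, so $\|P_Rs\|\le1/\sqrt2$.

A product $\Pi$ as in (L2) fixes $a_b-\sqrt\vartheta s$. Hence
$$\langle\Pi a_b,s\rangle=-\sqrt\vartheta\,(1-\langle\Pi s,s\rangle)\le-\sqrt\vartheta/4 .$$
Multiply $s$ and all $u_b$ by $(4/\sqrt\vartheta)^{1/2}$. ∎

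### B. From Links to Hard Losses

We need a known fact about projections (see [18]), and include its proof.

**Lemma 5.** *For any finite family of orthogonal projections in finite dimension, there is a constant $A$ such that every path $x_0,\dots,x_k$ of successive projections has length at most $A\sqrt{\|x_0\|^2-\|x_k\|^2}$.*

*Proof.* Induct on the size of the family. Discard the component in the common range, which never changes. Then $\|x\|\le A_1\max_P\|x-Px\|$ for some $A_1$.

Cut the path into shortest consecutive pieces that use every projection, followed by a remainder. Apart from its last step, each part uses a proper subfamily. So a part from $x$ to $x'$ has length at most $A_2\sqrt{\|x\|^2-\|x'\|^2}$.

A complete piece meets every range, which gives $\|x\|\le A_1A_2\sqrt{\|x\|^2-\|x'\|^2}$. Norms therefore decrease geometrically from piece to piece, and the total length is at most $A_3\|x_0\|$. If there is a complete piece, the same inequality bounds $\|x_0\|$ as required. If there is none, the induction hypothesis applies directly. ∎

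Now take a sequence of links with spaces $Y_t$ and costs $\ell_t$. Put
$$Y=\bigoplus_tY_t\oplus\mathbb Re,\qquad\Lambda=1+\sum_t\ell_t ,$$
where $e$ is a unit vector. If link $t$ blocks $R$, let $P_{t,R}$ act as the identity on earlier links, as $P_R$ on $Y_t$, and as zero on later links and on $e$.

An *assignment* is a rule depending only on the cohorts up to and including the current round. It either gives up, or gives each current vehicle a projection $P_{t,R'}$, where $R'$ contains that vehicle's route. The range of this projection must contain all ranges assigned in earlier rounds.

**Lemma 6.** *Suppose $\Lambda<\chi/2$. Suppose also that some assignment survives $K$ rounds with probability at least $3/4$ under every adaptive choice of decisions. Then $K^\star>K$.*

*Proof.* Rescale so that $\beta=D^2=\Lambda$. Then $\epsilon<1/4$.

*The losses.* Let $U_b=(u_b^1,u_b^2,\dots,-1)$ and $s=(s^1,s^2,\dots,1)$. By (L1),
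$$\textstyle\sum_bl_bU_b=-e,\qquad\sum_bl_b\|U_b\|^2\le\Lambda,\qquad\|s\|\le D .$$

A *$b$-word* $\Pi$ is a possibly empty product of projections $P_{t,R}$ with $b\in R$. Every $b$-word satisfies $\langle\Pi U_b,s\rangle\le-1$. For the empty word this follows from (L1). Otherwise, apply (L2) at the earliest link occurring in the word: earlier links contribute zero, and all later coordinates are erased.

Let $\operatorname{len}(\Pi)$ be the length of the path that the word traces from $U_b$. By Lemma 5, we can fix $\gamma>0$ with $\gamma\operatorname{len}(\Pi)\le1/4$ for all words. Let $G=\max_b\|U_b\|\ge1$, and let $M:Y\to\mathbb R^d$ be a uniformly random linear isometry. Define
$$\begin{aligned}
\phi_b(y)&=\tfrac34+\sup_{b\text{-words }\Pi}\{\langle\Pi U_b,y\rangle+\gamma\operatorname{len}(\Pi)\},\\
f_b(w)&=\max\{0,\ \phi_b(M^\top w),\ 2G(\|w\|-D)\},\\
F_b(w)&=\min_{w'}\{f_b(w')+\tfrac\beta2\|w-w'\|^2\}.
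\end{aligned}$$
Each $F_b$ is convex, $\beta$-smooth and nonnegative, and vanishes at $Ms$. So Assumption 1 holds with $\min F=0$. The empty word gives
$$F(w)\ge\sum_bl_b\Big(\tfrac34+\langle MU_b,w\rangle-\frac{\|U_b\|^2}{2\beta}\Big)\ge\tfrac14-\langle Me,w\rangle. \tag{8}$$

*Truncated losses.* Let $P=P_{t,R'}$ with $b\in R'$. Define $\phi_b^P,f_b^P,F_b^P$ in the same way, using only words whose last applied projection is $P$. Then $F_b^P\le F_b$, and $F_b^P$ depends on $M$ only through $MP$.

If $\|(I-P)y\|\le\gamma$, appending $P$ to a word cannot decrease its value in the supremum. In that case $\phi_b^P(y)=\phi_b(y)$. If $\|w\|\ge3D$, the last term attains the maximum in both $f_b(w)$ and $f_b^P(w)$.

Let $w'$ attain the minimum defining $F_b^P(w)$, and suppose that
$$\|w'\|\ge3D\quad\text{or}\quad\|(I-P)M^\top w'\|\le\gamma. \tag{9}$$
Then $f_b(w')=f_b^P(w')$, so $F_b(w)=F_b^P(w)$. The gradients at $w$ also agree, because $F_b-F_b^P$ is nonnegative and differentiable.

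*Simulation.* Run the algorithm while answering each vehicle with $F_b^P$, where $P$ is its assigned projection. Fix the algorithm's coins and force any one sequence of cohorts. Because the ranges are nested across rounds, each query of this vehicle, and its point $w'$, is a function of $MP$.

Given $MP$, the restriction of $M$ to $\ker P$ is a uniformly random isometry into a space of dimension at least $d-\dim Y$. Hence
$$\mathbb E\big[\|(I-P)M^\top w'\|^2\mid MP\big]\le\frac{\dim Y}{d-\dim Y}\|w'\|^2 .$$
So (9) fails with probability tending to zero as $d\to\infty$. The numbers of queries and of cohort sequences do not depend on $d$. By a union bound, with probability $1-o(1)$ the real and simulated runs agree as long as the assignment survives.

The simulated run is unchanged when $Me$ is replaced by $-Me$. With probability at least $3/8$, it therefore survives and has $\langle Me,\hat w\rangle\le0$. By (8), the real run fails with probability at least $3/8-o(1)>1/3$. The same holds for some fixed $M$. ∎

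### C. Proof of the Lower Bounds

*1) The cover time.* We first show $K^\star\ge H(0)/4$. If $K\le H(0)/4$, no policy covers all blocks in $K$ rounds with probability above $1/4$, since restarting it would beat $H(0)$.

Take $d=1$ and $F_b(w)=\frac\beta2w^2-\beta(\sigma D+\zeta_b)w$. Here $\sigma$ is a random sign, and $\zeta$ is an isotropic Gaussian on the hyperplane $\sum_bl_b\zeta_b=0$. The minimizer of $F$ is $\sigma D$.

On any proper subset of blocks, $\zeta$ is nondegenerate. As its variance grows, the laws of the losses on that subset under the two signs converge in total variation. Summing over the possible delivered unions, we get $\sigma\hat w\le0$ with probability at least $3/8-o(1)$. The error is then at least $\beta D^2/2>\epsilon$.

*2) Choice of scales.* For $0\le i\le\lceil\log_2\chi\rceil$, put $\vartheta_i=4^i/\chi^2$, $W_i=W(\vartheta_i)$ and $H_i=H(\vartheta_i)$. Let
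$$T=\min_i\max\Big\{2^iW_i,\ \max_{j\le i}2^jH_j\Big\}.$$
Monotonicity gives $\mathcal K\le3\max\{T,H(0)\}$.

Let $j$ be the least index with $2^jH_j\ge T$. It exists because $W=H=1$ at the last index. By minimality of $j$ and $W_j\ge H_j$, we have $2^iW_i\ge T$ for all $i\le j$.

Let $i_0$ be least with $2^{i_0}\ge48h(j+1)$. If $j<i_0$, then $T\le48h(j+1)H(0)$, and part 1 finishes the proof. So assume $j\ge i_0$.

*3) The chain.* Build $N=2^{j-i_0+1}-1$ stages. Let $2^{\nu(t)}$ be the largest power of two dividing $t$. Stage $t$ consists of two links, in this order:

- the global link for $\vartheta_j$, with $\tau=T/2^{j+1}$;
- the client link of level $i=j-\nu(t)$, for $\vartheta_i$, with $\tau=T/2^{i+1}$.

Level $i$ occurs $2^{i-i_0}$ times. Therefore
$$\Lambda\le1+\big(8+4h(j+1)\big)\chi/2^{i_0}\le1+\chi/4<\chi/2 .$$

*4) The assignment.* Keep a stage $t$ and a set $U$, initially $1$ and $\emptyset$. In each round, add the cohort's blocks to $U$. If the global link of stage $t$ blocks $U$, give every vehicle that link's projection for $U$.

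Otherwise, call the round a *breach*. Find the first stage $t'\ge t$ whose client link blocks every route in the cohort. Give each vehicle that link's projection for its own route, and reset $(t,U)$ to $(t'+1,\emptyset)$. Give up if the stages run out. The ranges are nested as required.

*5) Its speed.* Let $\omega(U)$ be the least expected number of further rounds until a breach. By Lemma 4(b), $\omega(U)\le\omega(\emptyset)$ and $\omega(\emptyset)\ge T/2^{j+1}$. By Bellman's inequality, the quantity
$$\omega(\emptyset)\cdot\#\{\text{breaches}\}+\omega(\emptyset)-\omega(U)$$
increases by at most one per round in expectation. So $K$ rounds contain at most $K2^{j+1}/T$ breaches in expectation.

Any $2^{\nu+1}$ consecutive stages include one with $\nu(t)>\nu$. Hence the number of client links skipped in a round is at most
$$\sum_{\nu=0}^{j-i_0}2^{\nu+1}\,\mathbf 1[\text{level }j-\nu\text{ does not block the cohort}].$$
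By Lemma 4(a), its conditional expectation is at most $(j+1)2^{j+2}/T$.

Giving up requires breaches and skipped links to total at least $N\ge2^{j-i_0}$. By Markov's inequality, this has probability at most $1/4$ when
$$K\le\frac{T}{2^{i_0+3}(2j+3)} .$$
Lemma 6 now gives $K^\star\ge cT/(h(j+1)^2)$. Since $j=O(\log\chi)$, this and part 1 prove the lower bound of Theorem 1.

*6) Theorem 2.* Its first lower bound follows from $\mathcal T\le\mathcal K$. For the second, let $0<\vartheta<\theta^\star$, so that $W(\vartheta)=\infty$. For large $\tau$, Lemma 4(a) gives a link blocking every possible route. Chain $K$ copies and assign copy $k$ in round $k$. Lemma 6 gives $K^\star>K$ whenever $1+4hK/\sqrt\vartheta<\chi/2$. Letting $\vartheta\uparrow\theta^\star$ completes the proof. ∎
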